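# Width of Priority Branching Trees in Combinatorial Mixture Packaging of Many Types of Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture packaging asks for a lightest set of items that reaches a target weight and contains a prescribed minimum weight of each of $m$ types. For two types, Karuno and Nakahama obtained the performance factor $1+\varepsilon$ from lists of partial solutions whose length is linear in $1/\varepsilon$. This paper determines how far this linear dependence extends for collections of fully adaptive priority branching trees, a model of backtracking and item-by-item dynamic programming. In this model, the number of partial solutions that must be kept at a time is $(1/\varepsilon)^{1\pm o(1)}$ if $m=o(\log(1/\varepsilon))$. It is $(1/\varepsilon)^{2-o(1)}$ if $m=\omega(\log(1/\varepsilon))$ and $m\le(1/\varepsilon)^{o(1)}$, and $O(1/\varepsilon^2)$ suffices for every $m$. The lower bounds allow randomization and need no complexity assumption, but they do not apply to algorithms outside the model.

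**Keywords:** Combinatorial food packaging, Approximation algorithms, Dynamic programming, Priority branching trees, Lower bounds.

## 1. Introduction

The subject of this paper is a 0-1 program with $m$ types of items.

**Problem Q($m$)**

$$\text{minimize}\quad f(x)=\sum_{i=1}^m\sum_{k=1}^{n_i}w_{ik}x_{ik}\tag{1}$$

$$\text{subject to}\quad f(x)\ge t,\tag{2}$$

$$f_i(x)=\sum_{k=1}^{n_i}w_{ik}x_{ik}\ge b_i,\quad i=1,\dots,m,\tag{3}$$

$$x_{ik}\in\{0,1\},\quad i=1,\dots,m,\quad k=1,\dots,n_i.\tag{4}$$

An instance consists of the following positive integers:

- $n_i$: the number of items of type $i$, with $n=n_1+\dots+n_m$;
- $w_{ik}$: the weight of item $k$ of type $i$;
- $t$: the target weight of a package;
- $b_i$: the least weight of type $i$ that a package must contain.

An item is *chosen* if its variable is 1. A vector satisfying Eqs. (2)–(4) is *feasible*, and $f^*$ denotes the least weight of a feasible vector.

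The problem describes one operation of a multi-head weigher that fills a package with several kinds of food. It is NP-hard and has pseudo-polynomial time algorithms $^{(1,2)}$. Karuno and Nakahama $^{(3)}$ gave an $O(n^3/\varepsilon)$ time algorithm with performance factor $1+\varepsilon$ for $m=2$. It builds a list of $O(n^2/\varepsilon)$ partial solutions for each type, one item at a time, and then matches the two lists. They asked about a better running time and about more than two types.

We study how many partial solutions are needed. Our model is the *priority branching tree* of Alekhnovich et al. $^{(4)}$, which includes greedy algorithms, backtracking and the simple dynamic programs of Woeginger $^{(5)}$. Each branch reads the items one at a time and decides on an item when it reads it. The *width* is the largest number of branches at one depth. We use the fully adaptive version, where every branch selects its own order of reading, and we also let an algorithm run several trees side by side.

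For approximating the knapsack problem with an adaptive order common to all branches, Alekhnovich et al. $^{(4)}$ proved that width $O(1/\varepsilon^2)$ suffices and that width $\Omega((1/\varepsilon)^{1/3.17})$ is necessary. Li et al. $^{(6)}$ raised the latter exponent to $1/2.38$. Exponential bounds are known for exact solution $^{(4,7)}$. We know of no earlier bound in this model that depends on the number of types.

Our main result is that in this model the linear dependence on $1/\varepsilon$ fails once there are logarithmically many types. For every $\eta>0$, instances with $O_\eta(\log(1/\varepsilon))$ types and $O_\eta(\log^2(1/\varepsilon))$ items force the trees to have $(1/\varepsilon)^{2-\eta}$ nodes (Theorem 1).

Both the exponent and the order of the number of types are best possible. Width $O(1/\varepsilon^2)$ suffices for every $m$, and with several trees, total width $(1/\varepsilon)^{1+o(1)}$ suffices for $m=o(\log(1/\varepsilon))$ (Theorem 2). The final matching of two lists in the algorithm of Karuno and Nakahama is not an operation of the model. It can be avoided, however: for two types we give a single tree of width $O(1/\varepsilon)$, computable in $O(n/\varepsilon)$ time.

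## 2. Preliminaries

### 2.1. Assumptions and Notation

As in the case of two types $^{(3)}$, all instances satisfy

$$\sum_k w_{ik}\ge b_i\ \text{ for all } i,\qquad \sum_{i,k}w_{ik}\ge t\ge\sum_i b_i,\qquad \max_{i,k}w_{ik}<t.\tag{5}$$

Choose items of each type $i$ until $b_i$ is reached, and then, if necessary, further items until $t$ is reached. This shows that

$$t\le f^*\le(m+1)t.\tag{6}$$

Throughout, $0<\varepsilon\le1$ and logarithms have base 2. For a vector $a$ and an index set $S$, we write $a(S)=\sum_{k\in S}a_k$.

### 2.2. Priority Branching Trees

The *header* $(\varepsilon;m;n_1,\dots,n_m;b_1,\dots,b_m;t)$ is known to the algorithm in advance. An item is represented by a triple $(i,k,w_{ik})$. A *node* is a sequence of items, each with a decision 0 or 1.

For a given header, a tree is specified by two arbitrary functions. The first assigns to every node a total order, called its priority order, on all possible triples. The second assigns to every node and every further item a subset of $\{0,1\}$.

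On an instance, the tree grows from the empty sequence. At a node of depth less than $n$, the unread item of the instance with the highest priority is read. The node receives one child for each decision that the second function allows. Neither function needs to be efficiently computable.

A *forest algorithm* specifies finitely many trees for each header. Its *size* on an instance is the total number of nodes in its trees. Its *width* is the maximum, over all depths, of the total number of nodes at that depth. Thus

$$\text{size}\le(n+1)\cdot\text{width}.\tag{7}$$

The algorithm *succeeds* if some node of depth $n$ is a feasible vector of weight at most $(1+\varepsilon)f^*$. It has *performance factor* $1+\varepsilon$ if it succeeds on every instance. A randomized forest algorithm is a distribution over forest algorithms. It must succeed on every instance with probability at least $1/2$, and its size and width are the maxima over its random choices.

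A node carries information about unread items, since they had lower priority than the items read. This information has a product form.

**Lemma 1.** Fix a header and a tree, and let $u$ be a node that appears on some instance with this header. There are sets $U_{ik}(u)$ such that $u$ appears on an instance with this header if and only if $w_{ik}\in U_{ik}(u)$ for all $i,k$.

*Proof.* For an item read in $u$, let $U_{ik}(u)$ consist of its weight. For an unread item, let $U_{ik}(u)$ be the set of all $w$ such that, at every step of $u$, the triple $(i,k,w)$ has lower priority than the item read at that step. These conditions are necessary. The only other requirements are that the decisions in $u$ are allowed and that the read items have the right priorities relative to one another. They involve $u$ alone, and they hold because $u$ appears on some instance. $\square$

### 2.3. Trimming Lists

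Our upper bounds use the trimming rule of Kellerer et al. $^{(8)}$, with an invariant similar to that of Bringmann and Nakos $^{(9)}$.

Let $\Delta,c>0$, and divide $[0,c)$ into $\lceil c/\Delta\rceil$ intervals of length at most $\Delta$. To *$(\Delta,c)$-trim* a list of partial solutions, keep a lightest and a heaviest member in each interval, and a lightest member of weight at least $c$. At most $2\lceil c/\Delta\rceil+1$ members remain.

A *$(\Delta,c)$-scan* of type $i$ starts from a list and reads the items of type $i$ in index order. For each item, it replaces every member by its two extensions and then trims. Unless stated otherwise, the initial list contains only the empty solution.

A set $A$ of nonnegative numbers *$(\Delta,c)$-covers* a number $y$ if at least one of the following holds:

- there are $a,a'\in A$ with $a\le y\le a'\le a+\Delta$;
- there is $a\in A$ with $c\le a\le y$.

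A list covers $y$ if the set of its weights does.

**Lemma 2.** The following hold for fixed $\Delta$ and $c$.

(i) Trimming preserves covering.

(ii) If $A$ covers $y$ and $A'$ covers $y'$, then $A+A'$ covers $y+y'$.

(iii) If $A$ covers $y$, then $A$ has an element in $[\min\{y,c\},\,y+\Delta]$.

(iv) If the initial list has a member of weight $z$, and some set of items of type $i$ has weight $y$, then the output of the scan covers $z+y$.

*Proof.* (i) The second alternative is preserved because a lightest member of weight at least $c$ is kept. In the first alternative, take $a$ and $a'$ as close to $y$ as possible. If $a\ge c$, the second alternative holds. If $a$ and $a'$ lie in one interval, the two extremes of that interval enclose $y$. Otherwise $a$ is the heaviest in its interval, and $a'$ is the lightest in its interval or in $[c,\infty)$, so both are kept.

(ii) If $a\le y\le a'$ and $d\le y'\le d'$ are enclosing pairs, then two consecutive terms of $a+d\le a'+d\le a'+d'$ enclose $y+y'$. If instead one set, say $A$, has $c\le a\le y$, add to $a$ an element of $A'$ that is at most $y'$.

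Part (iii) is immediate. Part (iv) follows by induction from (i) and (ii), since a set covers its own elements. $\square$

## 3. Lower Bound

The hard instances contain two searches. One asks which types should meet their minimum exactly. The other asks, within such a type, which items do so. Each search has about $1/\varepsilon$ plausible answers. A branch can find out whether a type can meet its minimum exactly only by deciding on most of its items. We show that for this reason both searches must at some moment be almost fully expanded together.

Random instances with a unique solution were used against fully adaptive trees for satisfiability by Alekhnovich et al. $^{(4)}$. The use of the exact target constraint to test a second quantity, stored in the low-order digits of the weights, comes from Bringmann and Nakos $^{(9)}$.

### 3.1. A Hidden Subset in One Type

We need the following special case of Kesten's inequality $^{(10)}$.

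**Fact.** There is an absolute constant $C_0$ with the following property. Let $X_1,\dots,X_q$ be independent integer random variables, none of which takes any value with probability greater than $\rho\le1/2$. Then their sum takes no value with probability greater than $C_0\rho/\sqrt q$.

Fix an integer $s\ge2^{10}$ with $8C_0\sqrt s\le2^s$, and let $r$ be a large integer. In this section, $o(1)$ refers to $r\to\infty$ with $s$ fixed. Put

$$q=sr,\qquad h=sq,\qquad R=4^h16^q\le8^h,\qquad \lambda=2^{-10s}.\tag{8}$$

Let $\Omega=\{R+1,\dots,2R\}$. Let $\beta$ be a most likely value of the sum of $h$ independent uniform elements of $\Omega$, and let $\pi$ be its probability. By Chebyshev's inequality, the sum lies within $R\sqrt h$ of its mean with probability at least $11/12$. This range contains at most $3R\sqrt h$ integers. Hence

$$hR<\beta\le2hR,\qquad \pi\ge\frac1{4R\sqrt h}.\tag{9}$$

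A type will have $2h$ *ordinary* items with *labels* $a\in\Omega^{2h}$. Their weights will be a fixed positive multiple of their labels. We use two distributions:

- Under $\mu_0$, the vector $a$ is uniform.
- Under $\mu_1$, we first draw a uniform $h$-subset $S$ of the ordinary items, and then draw $a$ uniformly subject to $a(S)=\beta$.

We also write $\mu_1$ for the resulting distribution of $a$.

**Lemma 3.** Under $\mu_0$, some subset has label sum $\beta$ with probability at most $16^{-q}$. Under $\mu_1$, some subset other than $S$ has label sum $\beta$ with probability at most $4\sqrt h\,16^{-q}$.

*Proof.* Under $\mu_0$, a fixed subset has sum $\beta$ with probability at most $1/R$. Two distinct nonempty subsets give linearly independent equations, so both have sum $\beta$ with probability at most $1/R^2$. The two probabilities are therefore at most $4^h/R$ and $4^h/(R^2\pi)$. $\square$

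Suppose that type $i$ is of this form, and let $u$ be a node. For each ordinary item of type $i$, Lemma 1 gives a set of *permitted* labels in $\Omega$. Let $B_i(u)\subseteq\Omega^{2h}$ be the product of these sets. An unread ordinary item is *narrow* at $u$ if it has fewer than $\lambda R$ permitted labels. The node is *$i$-regular* if fewer than $q$ items of type $i$ are narrow.

A node *agrees* with a vector $x$ if all its decisions are those of $x$. It agrees with a set $S$ of ordinary items of type $i$ if, among the ordinary items of type $i$ that it has read, it has chosen exactly those in $S$.

**Lemma 4.** Fix a header, a tree, a 0-1 vector $x$, an $h$-set $S$, and the weights of all items except the ordinary items of type $i$. Draw the labels of these items uniformly subject to $a(S)=\beta$. The probability that some node of the tree agrees with $x$ and is not $i$-regular is at most $4\sqrt h\,32^{-h}$.

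*Proof.* First draw the labels from $\mu_0$. Fix a set $J$ of $q$ ordinary items of type $i$, and condition on all labels outside $J$.

Consider all nodes that agree with $x$, have read no item of $J$, and appear for some choice of the labels in $J$. Each has at most one child of this kind, because the next item must be the unread item outside $J$ of highest priority, and $x$ gives the decision. These nodes therefore form a chain.

Let $u$ be the first node of the chain at which all items of $J$ are narrow, if there is one. Later nodes of the chain appear only if $u$ does. By Lemma 1, $u$ appears with probability at most $\lambda^q=2^{-10h}$.

There are at most $4^h$ sets $J$. Conditioning on $a(S)=\beta$ increases a probability by a factor of at most $1/\pi\le4\sqrt h\,8^h$. Multiplying these three bounds proves the lemma. $\square$

The next lemma says that a regular node cannot detect the hidden subset until it has chosen almost all of it. Put $L=4C_0\sqrt s/\lambda$ and $\theta=\binom{2h}{2q}\big/\binom{2h}{h}$. Then

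$$2L\le2^{11s},\qquad \theta\le(2h+1)(es)^{2q}\,4^{-h}.\tag{10}$$

**Lemma 5.** Let $u$ be an $i$-regular node that has chosen at most $h-2q$ ordinary items of type $i$. Then

$$\Pr_{\mu_1}\big[a\in B_i(u)\text{ and }u\text{ agrees with }S\big]\le L\,\mu_0(B_i(u)).$$

If $u$ has chosen exactly $h-2q$ of these items, the bound improves to $L\theta\,\mu_0(B_i(u))$.

*Proof.* Fix an $h$-set $S$ with which $u$ agrees. At least $2q$ members of $S$ are unread, so $q$ of them are unread and not narrow. Under $\mu_0$ conditioned on $B_i(u)$, the labels are independent and uniform on their permitted sets. Condition also on all labels except these $q$, and apply the Fact with $\rho=1/(\lambda R)$. This gives

$$\Pr_{\mu_0}[a(S)=\beta\mid a\in B_i(u)]\le\frac{C_0}{\lambda R\sqrt q}.$$

By Bayes' rule and Eq. (9),

$$\Pr_{\mu_1}[a\in B_i(u)\mid S]\le\frac{C_0}{\pi\lambda R\sqrt q}\,\mu_0(B_i(u))\le L\,\mu_0(B_i(u)).$$

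Averaging over $S$ proves the first claim. If exactly $h-2q$ items have been chosen, then $u$ agrees with at most $\binom{2h}{2q}$ sets $S$, which proves the second. $\square$

### 3.2. Instances

Put

$$M=8^{s^2},\qquad D=4^s,\qquad p=D/M\le1/2,\qquad m_0=qM,\qquad \Lambda=8m_0hR.\tag{11}$$

Note that $M^r=8^h\ge R$, $D^q=4^h$ and $D^r=4^q$.

There are $m_0$ types, divided into $q$ groups of $M$ types each. A *transversal* is a set containing one type from each group. An instance is determined by a transversal $Y$, a vector $v\in\{1,\dots,R\}^{m_0}$, and a label vector $a_i\in\Omega^{2h}$ for each type $i$. With $c_i=qR+v_i$, it is defined as follows:

- Every type has the minimum $b_i=b=(\Lambda-1)\beta$.
- Type $i$ has $2h$ ordinary items, with weights $(\Lambda-1)a_{ik}$.
- Type $i$ also has one *special* item, with weight $b+\Lambda c_i$.
- The target is $t=m_0b+\Lambda\sum_{i\notin Y}c_i$.

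The assumptions (5) hold for every choice of $Y$, $v$ and the labels. Indeed, the special items together form a feasible solution, every ordinary item weighs less than $b$, and $c_i<\sum_{j\notin Y}c_j$ for every $i$. Also $t\le\Lambda m_0\cdot3hR=3\Lambda^2/8$, so

$$\varepsilon(t+1)<\Lambda/2\quad\text{whenever }\varepsilon\le1/\Lambda.\tag{12}$$

**Lemma 6.** Let $x$ be feasible with $f(x)<t+\Lambda/2$, and let $Y^\circ$ be the set of types whose special item is not chosen. Then $|Y^\circ|=q$ and $v(Y^\circ)=v(Y)$. In each type of $Y^\circ$ the chosen labels sum to $\beta$, and in each other type no ordinary item is chosen.

*Proof.* Give every special item the label $\beta$, and let $A_i$ be the sum of the chosen labels of type $i$. Feasibility implies $A_i\ge\beta$. Hence $E=\sum_i(A_i-\beta)$ satisfies $0\le E\le4m_0hR=\Lambda/2$. From the definition of the weights,

$$(f(x)-t)+E=\Lambda\big(E+c(Y)-c(Y^\circ)\big).$$

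The left side lies in $[0,\Lambda)$ and the right side is a multiple of $\Lambda$, so both are zero. Thus $E=0$ and $c(Y^\circ)=c(Y)$. In particular $A_i=\beta$ for every $i$, which gives the last assertion.

Finally, $q^2R<c(Y)\le(q+1)qR$. A set of fewer than $q$ types has $c$-sum at most $(q^2-1)R$, and a set of more than $q$ types has $c$-sum greater than $(q+1)qR$. Therefore $|Y^\circ|=q$ and $v(Y^\circ)=v(Y)$. $\square$

To obtain instances with $m>m_0$ types, we *pad* as follows. Multiply all weights, minima and the target by $m$. Add $m-m_0$ types, each with one item of weight 1 and with minimum 1, and increase the target by $m-m_0$. The new items must all be chosen. Every surplus $f(x)-t$ is multiplied by $m$, and the new target is at most $m(t+1)$.

Consequently, if $f^*=t$ and $\varepsilon\le1/\Lambda$, then by Eq. (12) Lemma 6 applies to every $(1+\varepsilon)$-approximate solution, with or without padding. The added items have fixed weights and do not affect the argument below.

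Our random instance is drawn in three steps.

1. Draw $Y$ and $v$ independently and uniformly.
2. Form $F\supseteq Y$ by including each other type independently with probability $p$.
3. Independently for each type $i$, draw $(a_i,S_i)$ from $\mu_1$ if $i\in F$, and draw $a_i$ from $\mu_0$ otherwise.

Let $x^*$ choose $S_i$ for each $i\in Y$ and the special item for each $i\notin Y$. This vector is feasible and has weight exactly $t$.

### 3.3. Analysis

**Theorem 1.** For every $\eta>0$ there are $C,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and all $m\ge C\log(1/\varepsilon)$. Every deterministic or randomized forest algorithm for problem Q($m$) with performance factor $1+\varepsilon$ has size at least $(1/\varepsilon)^{2-\eta}$ on some instance with at most $m+C\log^2(1/\varepsilon)$ items.

*Proof.* Choose $s$ so large that $2(1-(\log s)/s)/(1+2/s)>2-\eta$. Given $\varepsilon$, take the largest $r$ with $\Lambda\le1/\varepsilon$. Increasing $r$ by one changes $\Lambda$ by a bounded factor, so

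$$\log(1/\varepsilon)=2h(1+2/s)+O(\log h).$$

Before padding, the instances thus have $O(\log(1/\varepsilon))$ types and $O(\log^2(1/\varepsilon))$ items. Moreover, for small $\varepsilon$,

$$\sigma:=16^hs^{-4q}\ge(1/\varepsilon)^{2-\eta}.$$

Consider a deterministic forest algorithm whose size is at most $\sigma$ on all instances of Section 3.2. We show that it succeeds on the random instance with probability $o(1)$, uniformly over all such algorithms. Averaging over random choices then gives the theorem for randomized algorithms too.

*Step 1: Four likely events.* We claim that each of the following holds with probability $1-o(1)$.

(a) For $i\notin F$, no set of ordinary items of type $i$ has label sum $\beta$. For $i\in F$, the set $S_i$ is the only one.

(b) The set $Y$ is the only $q$-subset of $F$ with $v$-sum $v(Y)$.

(c) For every $Y'\subset Y$ with $|Y'|=q-r$, at most $\kappa:=4^qM^r/R$ transversals contain $Y'$ and have $v$-sum $v(Y)$.

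(d) Every node of the forest that agrees with $x^*$ is $i$-regular for all $i\in Y$.

By Lemma 3, (a) fails with probability at most $4m_0\sqrt h\,16^{-q}$.

For (b), Chebyshev's inequality gives $|F|\le2Dq$ with probability $1-o(1)$. In that case $F$ has at most $(2eD)^q\le8^q4^h$ subsets of size $q$. Since $v$ is independent of $(Y,F)$, each such subset other than $Y$ has $v$-sum $v(Y)$ with probability at most $1/R$. The total is at most $2^{-q}$.

For (c), fix $Y$ and $Y'$. There are $M^r$ transversals containing $Y'$. The expected number of them with $v$-sum $v(Y)$ is at most $1+M^r/R\le2M^r/R$. By Markov's inequality and a union bound over at most $2^q$ sets $Y'$, (c) fails with probability at most $2\cdot2^{-q}$. Note that (c) depends only on $(v,Y)$.

For (d), condition on $v$, $Y$, $F$ and the sets $S_j$. This fixes the header and $x^*$. For $i\in Y$, condition also on the labels of all other types and apply Lemma 4. There are at most $\sigma\le16^h$ trees and $q$ choices of $i$, so (d) fails with probability at most $4q\sqrt h\,2^{-h}$.

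*Step 2: Critical nodes.* Call a type *closed* at a node $u$ if $u$ has chosen at least $h-2q$ of its ordinary items. Let $Y(u)$ be the set of closed types. Call $u$ *critical* if $|Y(u)|=q-r$ and the last decision of $u$ closed a type. Denote that type by $i(u)$. Exactly $h-2q$ of its ordinary items have been chosen.

Suppose that the algorithm succeeds and that (a)–(d) hold. By Lemma 6, (a) and (b), the only $(1+\varepsilon)$-approximate solution is $x^*$. So some tree contains a path to $x^*$. Along this path the types of $Y$ become closed one at a time, and no other type does. Hence a node $u$ appears that agrees with $x^*$ and satisfies

$$u\text{ is critical},\qquad Y(u)\subset Y,\qquad u\text{ is }i\text{-regular for all }i\in Y.\tag{13}$$

*Step 3: The probability of one node.* Fix $v$ and $Y$. Averaging over $F$, the label vectors of the different types are independent. A type in $Y$ has distribution $\mu_1$, and every other type has distribution

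$$\mu=p\mu_1+(1-p)\mu_0.$$

Observe that $\mu_1\le\mu/p$ and $\mu_0\le2\mu$.

Let $u$ satisfy Eq. (13). If $u$ appears and agrees with $x^*$, then $a_i\in B_i(u)$ for every $i$, and $u$ agrees with $S_i$ for every $i\in Y$. These requirements are independent across types. Their probabilities are bounded as follows, where the last two rows use Lemma 5.

| Type $i$ | Number of such types | Upper bound |
|---|---|---|
| $i\notin Y$ | $m_0-q$ | $\mu(B_i(u))$ |
| $i\in Y(u)\setminus\{i(u)\}$ | $q-r-1$ | $\mu(B_i(u))/p$ |
| $i\in Y\setminus Y(u)$ | $r$ | $2L\,\mu(B_i(u))$ |
| $i=i(u)$ | $1$ | $2L\theta\,\mu(B_i(u))$ |

Writing $\nu(u)=\prod_{i=1}^{m_0}\mu(B_i(u))$, we obtain

$$\Pr[u\text{ appears and agrees with }x^*\mid v,Y]\le p^{-(q-r)}(2L)^{r+1}\theta\,\nu(u).\tag{14}$$

*Step 4: Summation.* Keep $v$ fixed. The header depends on $Y$ only through $V=v(Y)$, which takes at most $qR$ values. Fix one of these values. Consider all nodes that appear for some choice of the labels, regarding nodes of different trees as different.

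By Lemma 1, $\nu(u)$ is the probability that $u$ appears when every label vector is drawn independently from $\mu$. All instances drawn in this way belong to the family of Section 3.2, so the size bound applies to them. Therefore

$$\sum_u\nu(u)\le\sigma.\tag{15}$$

For a critical node $u$, at most $\kappa$ transversals $Y$ satisfy (c), $v(Y)=V$ and $Y\supset Y(u)$. Indeed, if there is one such transversal, apply (c) to it with $Y'=Y(u)$.

Each transversal is drawn with probability $M^{-q}$. By Eqs. (14) and (15), the probability that the algorithm succeeds and (a)–(d) hold is at most

$$
\begin{aligned}
M^{-q}\cdot qR\cdot\kappa\cdot p^{-(q-r)}(2L)^{r+1}\theta\,\sigma
&=q\,4^q\,D^{-(q-r)}(2L)^{r+1}\theta\,\sigma\\
&\le q(2h+1)2^{11s}\,(2^{15}e^2s^2)^q\,16^{-h}\sigma\\
&\le q(2h+1)2^{11s}\,(2^{18}/s^2)^q.
\end{aligned}
$$

Here we used Eq. (10) and $D^{q-r}=4^{h-q}$. Since $s\ge2^{10}$, the last expression is $o(1)$. The bound holds for every $v$, so together with Step 1 it proves the theorem. $\square$

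To compare this with the case of few types, we record what the same lemmas give for a single type.

**Proposition 1.** For every $\eta>0$, all sufficiently small $\varepsilon$ and every $m\ge1$, a deterministic or randomized forest algorithm for problem Q($m$) with performance factor $1+\varepsilon$ has size at least $(1/\varepsilon)^{1-\eta}$ on some instance with $m+O(\log(1/\varepsilon))$ items.

*Proof.* Take the largest $r$ with $4hR\le1/\varepsilon$. Use one type with weights $a\in\Omega^{2h}$ and $t=b_1=\beta$, padded as above. All these instances satisfy Eq. (5).

Suppose that the size on them is at most $\sigma=4^hs^{-3q}$, and draw $(a,S)$ from $\mu_1$. Since $\varepsilon(\beta+1)<1$, success requires a subset with label sum exactly $\beta$. By Lemmas 3 and 4, except with probability $o(1)$, it requires a 1-regular node that agrees with $S$ and has chosen exactly $h-2q$ ordinary items. By Lemma 5, such a node appears with probability at most

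$$L\theta\sum_u\mu_0(B_1(u))\le L\theta\sigma=o(1).$$

For large $s$ and small $\varepsilon$ we have $\sigma\ge(1/\varepsilon)^{1-\eta}$. $\square$

## 4. Matching Heuristics

### 4.1. Algorithms

Each algorithm below returns a lightest feasible solution among those in its final lists.

The first algorithm handles any number of types. It scans each type at two precisions. The finer scan keeps the error caused by the constraint of type $i$ proportional to $b_i$, so the precision need not depend on $m$.

**Algorithm 1**

*Step 1.* Put $\Delta=\varepsilon t/2$, and let $Z_0$ contain only the empty solution. Perform Steps 2 and 3 for $i=1,\dots,m$.

*Step 2.* Run a $(\Delta,t)$-scan and an $(\varepsilon b_i/2,b_i)$-scan of type $i$ simultaneously. Let $X_i$ consist of the members of the two outputs with weight at least $b_i$.

*Step 3.* Obtain $Z_i$ by $(\Delta,t)$-trimming $Z_{i-1}\times X_i$.

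The second algorithm guesses roughly how far each type exceeds its minimum, and reads the types in increasing order of this excess. A type with a large excess can serve many earlier partial solutions in one scan.

The *slack* of a partial solution on the first $i$ types is its weight minus $b_1+\dots+b_i$. For an integer $K\ge1$, put

$$\Delta=\frac{\varepsilon t}{2m},\qquad T=(m+2)t,\qquad G=(T/\Delta)^{1/K},\qquad \ell_j=\Delta G^j\quad(0\le j\le K).$$

**Algorithm 2**

*Step 1.* Use one tree for each vector $(j_1,\dots,j_m)\in\{0,\dots,K-1\}^m$. In this tree, renumber the types so that $j_1\le\dots\le j_m$, and let $Z_0$ contain only the empty solution. Perform Steps 2–4 for $i=1,\dots,m$, with $j=j_i$.

*Step 2.* Delete the members of $Z_{i-1}$ with slack at least $3m\ell_{j+1}$. Divide the others into *blocks* according to the value of $\lfloor\text{slack}/\ell_j\rfloor$.

*Step 3.* Run a separate $(\Delta,T)$-scan of type $i$ from each block.

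*Step 4.* Delete the outputs whose weight in type $i$ is less than $b_i$. Among the rest, keep one heaviest member for each value of $\lfloor\text{slack}/\Delta\rfloor$. These form $Z_i$.

For two types, no guess is needed.

**Algorithm 3**

*Step 1.* Put $\Delta=\varepsilon t/2$. Run a $(\Delta,t)$-scan of type 1 and keep the outputs of weight at least $b_1$. Call them *light* if they weigh at most $t-b_2$, and *heavy* otherwise.

*Step 2.* Run two $(\Delta,t)$-scans of type 2 simultaneously. The first starts from the light members. The second starts from the empty solution, and its members are joined to one lightest heavy member. Omit the second scan if there is no heavy member.

Within any one tree of these algorithms, all branches read the items in the same order. Each node can therefore recompute the current lists and decide which of its extensions survive. So all three are forest algorithms. In Algorithm 1, while type $i$ is being read, the nodes are the combinations of a member of $Z_{i-1}$ with a member of one of the two current lists.

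### 4.2. Analysis

**Theorem 2.** Algorithms 1–3 have performance factor $1+\varepsilon$, with the following bounds.

(i) For every $m$, Algorithm 1 uses one tree of width $O(1/\varepsilon^2)$.

(ii) For every $m$ and $K$, Algorithm 2 uses $K^m$ trees of total width $O\big(K^mm^5(1/\varepsilon)^{1+1/K}\big)$.

(iii) For $m=2$, Algorithm 3 uses one tree of width $O(1/\varepsilon)$ and runs in $O(n/\varepsilon)$ time.

The implied constants are absolute.

*Proof.* Let $y_i$ be the weight of type $i$ in a fixed optimal solution.

(i) Every trimmed list has $O(1/\varepsilon)$ members, which gives the width. We claim that $X_i$ $(\Delta,t)$-covers some number $y_i'\in[y_i,\,y_i+\varepsilon b_i/2]$.

By Lemma 2, the second scan outputs a weight $d\in[b_i,\,y_i+\varepsilon b_i/2]$. If $d\ge y_i$, take $y_i'=d$. Otherwise take $y_i'=y_i$, which the output of the first scan covers. The only witness of this covering that Step 2 can delete is a lower enclosing weight $a<b_i$. Since $a<d<y_i$, the weight $d$ can replace it. This proves the claim.

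By Lemma 2 (i) and (ii), $Z_m$ covers $\sum_iy_i'$. By Eq. (5), this sum lies in $[f^*,\,f^*+\varepsilon t/2]$. By Lemma 2 (iii), $Z_m$ has a member with weight in $[t,\,f^*+\varepsilon t]$. Every member of $Z_m$ satisfies Eq. (3).

(ii) There are at most $3mG+1$ blocks, and each scan keeps $O(T/\Delta)=O(m^2/\varepsilon)$ members. This gives the width.

Consider the tree in which $j_i$ is the least $j\ge0$ with $y_i-b_i<\ell_{j+1}$. It exists by Eq. (6), since $\ell_K=T$. We show by induction that $Z_i$ has a member with weight in

$$[\,y_1+\dots+y_i,\ \ y_1+\dots+y_i+2i\Delta\,].\tag{16}$$

This is clear for $i=0$. Let $z$ be the weight of such a member of $Z_{i-1}$, and let $j=j_i$. By the order of the types, its slack is at most $(i-1)(\ell_{j+1}+2\Delta)<3m\ell_{j+1}$. So it survives Step 2. Since $z+y_i\le f^*+\varepsilon t\le T$, Lemma 2 shows that the scan from its block outputs a solution $x$ with weight in $[z+y_i,\,z+y_i+\Delta]$.

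The solution $x$ extends some member of that block. If $j=0$, the block has only one member, because $\ell_0=\Delta$, and so $f_i(x)\ge y_i\ge b_i$. If $j\ge1$, every member of the block weighs less than $z+\ell_j$, and so $f_i(x)>y_i-\ell_j\ge b_i$.

Thus Step 4 keeps either $x$ or a solution that is at least as heavy and exceeds it by less than $\Delta$. This proves Eq. (16). For $i=m$ it gives a feasible solution of weight at most $f^*+\varepsilon t$.

(iii) By Lemma 2, Step 1 keeps a member with weight $a\in[\min\{y_1,t\},\,y_1+\Delta]$.

Suppose that this member is heavy. The second scan of type 2 outputs a weight in $[b_2,\,y_2+\Delta]$. Joined to the lightest heavy member, it gives a feasible solution of weight at most $f^*+2\Delta$.

Suppose that the member is light. Then $a<t$, so $a\ge y_1$ and $a+y_2\ge t$. The first scan of type 2 outputs a solution with weight in $[t,\,f^*+2\Delta]$. This solution extends a light member, so its weight in type 2 is at least $b_2$.

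All lists have $O(1/\varepsilon)$ members. If they are kept sorted and solutions are stored by pointers to their parents, each item takes $O(1/\varepsilon)$ time. $\square$

Let $\operatorname{wd}(m,\varepsilon)$ be the least worst-case width of a forest algorithm for problem Q($m$) with performance factor $1+\varepsilon$.

**Corollary 1.** Let $m=m(\varepsilon)$ and $\varepsilon\to0$. With or without randomization,

$$\operatorname{wd}(m,\varepsilon)=\begin{cases}(1/\varepsilon)^{1\pm o(1)}&\text{if }m=o(\log(1/\varepsilon)),\\[2pt] (1/\varepsilon)^{2-o(1)}&\text{if }m=\omega(\log(1/\varepsilon))\text{ and }m\le(1/\varepsilon)^{o(1)}.\end{cases}$$

*Proof.* In both cases the hard instances have $(1/\varepsilon)^{o(1)}$ items. The lower bounds therefore follow from Proposition 1, Theorem 1 and Eq. (7). In the first case, $K^mm^5=(1/\varepsilon)^{o(1)}$ for every fixed $K$, so Theorem 2 (ii) with arbitrarily large $K$ gives the upper bound. In the second case, apply Theorem 2 (i). $\square$

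## 5. Concluding Remarks

We examined how the number of types affects the approximation of mixture packaging by forests of priority branching trees. The linear dependence on $1/\varepsilon$ known for two types extends, up to a factor $(1/\varepsilon)^{o(1)}$, to $o(\log(1/\varepsilon))$ types. With a sufficiently large constant multiple of $\log(1/\varepsilon)$ types, the exponent comes arbitrarily close to 2, even with adaptive orders and randomization. One tree with a fixed order attains the exponent 2 for every number of types.

The lower bounds depend on the rule that a branch decides on an item when it reads it. They do not bound the running time of algorithms that inspect all weights first or combine separately stored lists. They also do not cover free branching at inner nodes $^{(11)}$, since a forest branches freely only at its root.

Two questions remain within the model. The first is the exact exponent when $m=\alpha\log(1/\varepsilon)$ for a fixed $\alpha$. Our bounds show that it tends to 1 as $\alpha\to0$ and to 2 as $\alpha\to\infty$. The second is the width needed when the total priority of the chosen items is added as a second objective $^{(1,3)}$.

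## References

(1) Imahori, S., Karuno, Y., and Tateishi, K., Dynamic programming algorithms for producing food mixture packages by automatic combination weighers, *Journal of Advanced Mechanical Design, Systems, and Manufacturing*, Vol. 8, No. 5, (2014).

(2) Imahori, S., Karuno, Y., and Tateishi, K., Pseudo-polynomial time algorithms for combinatorial food mixture packing problems, *Journal of Industrial and Management Optimization*, Vol. 12, (2016), pp. 1057–1073.

(3) Karuno, Y. and Nakahama, O., Performance of a heuristic total weight in combinatorial mixture packaging of two types of items.

(4) Alekhnovich, M., Borodin, A., Buresh-Oppenheim, J., Impagliazzo, R., Magen, A., and Pitassi, T., Toward a model for backtracking and dynamic programming, *Computational Complexity*, Vol. 20, (2011), pp. 679–740.

(5) Woeginger, G.J., When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)?, *INFORMS Journal on Computing*, Vol. 12, (2000), pp. 57–74.

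(6) Li, X., Liu, T., Peng, H., Sun, H., and Zhu, J., Improved exponential time lower bound of knapsack problem under BT model, (2006), arXiv:cs/0606064.

(7) Li, X. and Liu, T., On exponential time lower bound of knapsack under backtracking, (2007), arXiv:0712.3348.

(8) Kellerer, H., Mansini, R., Pferschy, U., and Speranza, M.G., An efficient fully polynomial approximation scheme for the subset-sum problem, *Journal of Computer and System Sciences*, Vol. 66, (2003), pp. 349–370.

(9) Bringmann, K. and Nakos, V., A fine-grained perspective on approximating subset sum and partition, *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*, (2021), arXiv:1912.12529.

(10) Kesten, H., A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions, *Mathematica Scandinavica*, Vol. 25, (1969), pp. 133–144.

(11) Davis, S., Edmonds, J., Impagliazzo, R., and Borodin, A., The power of free branching in a general model of backtracking and dynamic programming algorithms, manuscript, (2020).
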